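# Stationary Policies in Finite-Horizon Markov Decision Processes: A Bound Independent of the Number of States

Claude

*Autonomous unpublished manuscript*

An optimal policy for a finite-horizon Markov decision process (MDP) consults a clock, while a stationary policy sees only the current state. We bound what the clock can be worth in a fully-observable MDP with nonnegative rewards. If the horizon is $H$ and every nonzero transition probability is at least $2^{-b}$, then some deterministic stationary policy earns a $2^{-O(\log^8(bH))}$ fraction of the optimal value, regardless of the numbers of states and actions. No bound polynomial in $bH$ holds, and without a bound on $b$ the loss can be exponential in $H$. For compressed MDPs with nonnegative rewards and short horizon, which may have exponentially many states, it follows that approximating the best stationary performance within a quasi-polynomial factor is PSPACE-complete.

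Key Words and Phrases: Markov decision processes, stationary policies, succinct representations, approximation, PSPACE

## 1. INTRODUCTION

A controller facing a deadline does well to watch the clock. The cautious action that is best when time is ample may be useless when time is short. Yet a rule that prescribes one action for each state is easier to write down and to follow, and one would like to know how much it gives up.

*Policy types.* Mundhenk, Goldsmith, Lusena, and Allender [2000] classified the complexity of finite-horizon policy existence. Their table lacks completeness results in just one row, that of stationary policies for fully-observable MDPs. For nonnegative rewards, their Theorems 4.18 and 4.30 rest on a qualitative fact: if any policy has positive performance, then a stationary one does. We make this fact quantitative.

*Representation.* A circuit of size $|M|$ can describe exponentially many states. A bound on the loss in terms of the number of states therefore says little about circuit representations. For these, with horizon $|M|$, the stationary existence problem was shown to be PSPACE-hard and in NEXP. Our bound does not involve the number of states.

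*Results overview.* The main result is Theorem 5.2. For a fully-observable MDP with nonnegative rewards, horizon $H$, and nonzero transition probabilities at least $2^{-b}$, the optimal value is at most $2^{O(\log^8(bH))}$ times the best stationary performance. Theorem 6.1 gives lower bounds. Together they separate the two circuit representations of Mundhenk et al.

| Encoding | Bits per probability | Worst ratio of optimal to stationary value |
|---|---|---|
| compressed | polynomially many | at most $2^{O(\log^8 \lvert M\rvert)}$, and superpolynomial |
| succinct | exponentially many | at least $2^{\lvert M\rvert^{\Omega(1)}}$ |

*Table 1. Fully-observable MDPs with nonnegative rewards and horizon $|M|$.*

Theorem 6.3 draws the consequence for complexity. In the compressed case, allowing a quasi-polynomial error lowers the upper bound from NEXP to PSPACE, and the resulting problem is PSPACE-complete.

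Section 2 gives definitions and Section 3 reviews earlier work. Section 4 proves the bound for randomized stationary policies, and Section 5 removes the randomization. Section 6 treats lower bounds and circuit representations.

## 2. DEFINITIONS AND PRELIMINARIES

### 2.1 Processes and Policies

An MDP $M=(\mathcal S,s_0,\mathcal A,P,r)$ has finite sets of states and actions, an initial state $s_0$, transition distributions $P(v,a,\cdot)$, and rewards $r(v,a)\ge0$. An inapplicable action is treated as a move to a sink without rewards. The state is always observed. For horizon $H\ge2$, the *performance* of a policy is its expected total reward at times $0,\dots,H-1$.

A *stationary* policy maps states to actions. A *randomized stationary* policy $\pi$ draws a fresh action from $\pi(\cdot|v)$ at each visit to $v$. Let $\mathrm{val}_s(M)$ be the best performance of a stationary policy, and $\mathrm{val}(M)$ that of an arbitrary policy. By backward induction, a deterministic time-dependent policy attains $\mathrm{val}(M)$.

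The MDP has *precision* $b$, a positive integer, if all nonzero transition probabilities are at least $2^{-b}$. Throughout,
$$h=H-1,\qquad \lambda=\ln(2bH),\qquad \Lambda=3bH^2,$$
and all implied constants are absolute.

### 2.2 Representations

In a *compressed* MDP, circuits output all bits of a transition probability or an integer reward. The precision is then at most the encoding length $|M|$. In a *succinct* MDP, circuits output one requested bit, so the precision can be exponential. The *short horizon* is $H=|M|$.

### 2.3 Relative Entropy

We use convexity and the chain rule for the relative entropy $\mathrm{KL}$. We also use the following consequence of the contraction theorem of Cohen et al. [1993]. Let $X\to Y\to Z$ be a Markov chain of finite random variables. If the conditional laws of $Z$ given any two values of $Y$ have total variation distance at most $\theta$, then
$$I(X;Z)\le\theta\, I(X;Y).\tag{1}$$

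## 3. SKETCH OF PREVIOUS RESULTS

Papadimitriou and Tsitsiklis [1987] showed that time-dependent policy existence for explicitly given MDPs is P-complete. Mundhenk et al. [2000] proved PSPACE-completeness for compressed MDPs with short horizon. Lusena, Goldsmith, and Mundhenk [2001] proved hardness of additive approximation for stationary policies. They also ruled out constant-factor approximation under partial observability, unless P = NP.

The closest comparison of stationary and optimal values is due to Li, Wang, and Yang [2021, Corollary 4.7]. For $n$ states and horizons long compared with $n$, they obtain the ratio $\exp(O(n\log n))$. Zhang, Ji, and Du [2022] obtain a constant ratio when the reward counts uses of one action at the initial state. Choosing uniformly among the actions that an optimal policy uses at each state loses at most $H^H$. We know of no earlier bound for general nonnegative rewards that is independent of $n$ and subexponential in $H$.

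Several of our tools are borrowed. The operator of Section 4.1 is an entropy-regularized Bellman operator [Todorov 2006; Geist et al. 2019]. Replacing a process by a Markov process with the same marginals goes back to Derman and Strauch [1966]. Lemma 4.3 combines the subset-sum pigeonhole argument, as used by Eisenbrand and Shmonin [2006], with Pajor's [1985] count of shattered sets and the halving strategy of Alon et al. [2021]. Section 5 uses standard loop-erasure identities [Lawler and Limic 2010, Chapter 9]. Theorem 6.1 adapts the binary-search adversary of online learning [Littlestone 1988].

## 4. RANDOMIZED STATIONARY POLICIES

In this section the task is to reach a set $\Gamma$ of states by time $h$. Make the states of $\Gamma$ absorbing, let $p^*$ be the optimal probability of success, and assume $p^*>0$. An optimal policy uses at most $h$ actions at each state. By discarding and duplicating actions, we may assume that there are exactly $H$. Call a randomized stationary policy *admissible* if all its probabilities are at least $H^{-2}$.

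We let the controller depart from a stationary policy at a price $\kappa$ per unit of relative entropy. At price $1/H$ it can do almost as well as the optimum. At price 1 its value is just the success probability of the stationary policy. We show that each doubling of the price loses only a quasi-polynomial factor.

### 4.1 Soft Values

For $0<\kappa\le1$, admissible $\pi$, and $f:\mathcal S\to[0,\infty)$, define
$$T_\pi f(v)=\Big(\sum_a\pi(a|v)\Big(\sum_{v'}P(v,a,v')f(v')\Big)^{1/\kappa}\Big)^{\kappa}.$$
The operator $T_\pi$ is monotone and positively homogeneous. It is subadditive by Minkowski's inequality, and it fixes constants. For $\ell\le h$, the nonzero values of $T_\pi^\ell 1_\Gamma$ lie between $(2^{-b}H^{-2})^\ell\ge e^{-\Lambda}$ and 1. Put
$$G(\kappa)=\min_{\pi\text{ admissible}}\ -\ln T_\pi^h1_\Gamma(s_0).$$

A *guide* $q$ of length $\ell$ gives, for each $t<\ell$ and each state $v$ where it is needed, a distribution $q_t(a,v'|v)$ on pairs with $P(v,a,v')>0$. For a walk $\omega=(v_0,a_0,\dots,v_\ell)$, let $q(\omega)=\prod_tq_t(a_t,v_{t+1}|v_t)$. Its *cost*, relative to $\kappa$ and $\pi$, is
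$$\mathrm{cost}_q(\omega)=\sum_{t<\ell}\Big(\kappa\ln\frac{q_t(a_t|v_t)}{\pi(a_t|v_t)}+\ln\frac{q_t(v_{t+1}|v_t,a_t)}{P(v_t,a_t,v_{t+1})}\Big).$$

**Lemma 4.1.** *Let $R$ be a distribution on walks of length $\ell$ with $R(\omega)\le C\mu(v_0)q(\omega)$, where $\mu$ is a distribution on states and $q$ is a guide. Let $\rho_t(\cdot|v)$ be the law under $R$ of step $t$, given $v_t=v$. If $f\ge0$ is positive at all possible endpoints, then*
$$E_R\big[-\ln T_\pi^\ell f(v_0)+\ln f(v_\ell)\big]\ \le\ E_R\,\mathrm{cost}_\rho\ \le\ E_R\,\mathrm{cost}_q+\ln C.$$

*Proof.* Two applications of Jensen's inequality give
$$-\ln T_\pi g(v)\le E\Big[\kappa\ln\frac{\rho_t(a|v)}{\pi(a|v)}+\ln\frac{\rho_t(v'|v,a)}{P(v,a,v')}-\ln g(v')\Big]$$
for $(a,v')\sim\rho_t(\cdot|v)$. Take $g=T_\pi^{\ell-t-1}f$, average over $v=v_t$, and sum over $t$. This is the first inequality.

Since $\kappa\le1$, the difference of the two expected costs is at most $\sum_tE\,\mathrm{KL}(\rho_t(\cdot|v_t)\,\|\,q_t(\cdot|v_t))$. By convexity and the chain rule, this is at most $\mathrm{KL}(R\|\mu q)\le\ln C$. □

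The next lemma shows that changing policies at a fixed time gains only a polynomial factor.

**Lemma 4.2.** *Let $\pi_1,\pi_2$ be admissible and $\ell_1+\ell_2\le h$. There are admissible policies $\pi^{(0)},\dots,\pi^{(\Lambda)}$ such that, pointwise,*
$$T_{\pi_1}^{\ell_1}T_{\pi_2}^{\ell_2}1_\Gamma\le eH\sum_iT_{\pi^{(i)}}^{\ell_1+\ell_2}1_\Gamma .$$

*Proof.* Let $f_\ell=T_{\pi_2}^\ell1_\Gamma$. Fix $i$ and put $\varepsilon=e^{-i}/H$. Let $X_i$ consist of the states $v$ with $f_\ell(v)\ge(\ell+1)\varepsilon$ for some $\ell\le\ell_2$. Let $\pi^{(i)}$ be $\pi_2$ on $X_i$ and $\pi_1$ elsewhere, and let $g_\ell=T^\ell_{\pi^{(i)}}1_\Gamma$. Since $\Gamma$ is absorbing, $g_\ell$ is nondecreasing in $\ell$.

By induction on $\ell\le\ell_2$, we have $f_\ell\le g_\ell+\ell\varepsilon$ on $X_i$ and $f_\ell\le g_\ell+(\ell+1)\varepsilon$ everywhere. On $X_i$ this follows from subadditivity, and elsewhere from the definition of $X_i$. Hence $g_{\ell_2}\ge\varepsilon$ on $X_i$.

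A second induction gives $g_{\ell_2+t}\ge\varepsilon T_{\pi_1}^t1_{X_i}$. On $X_i$ the right side is at most $\varepsilon$, and elsewhere the two policies agree.

Finally, $X_i$ contains every state with $f_{\ell_2}\ge e^{-i}$, so $f_{\ell_2}\le\sum_ie^{1-i}1_{X_i}$. Apply $T_{\pi_1}^{\ell_1}$ and subadditivity. □

Using the lemma twice, we get for admissible $\pi,\hat\pi$ and $\ell_1+\ell_2+\ell_3=h$ that
$$-\ln T_\pi^{\ell_1}T_{\hat\pi}^{\ell_2}T_\pi^{\ell_3}1_\Gamma(s_0)\ge G(\kappa)-O(\lambda).\tag{2}$$

### 4.2 A Game of Signs

A *label* is a nonzero integer vector $(\delta,w)$ with $|\delta|\le H$ and $|w|\le\Lambda$. In each move of the following game, an adversary names a label $x$, and we pick either $x$ or $-x$. The game ends when some nonempty subfamily of our picks sums to zero.

**Lemma 4.3.** *We can end the game within $O(\lambda^2)$ moves.*

*Proof.* Call a multiset *free* if no nonempty submultiset sums to zero. Let $\mathcal L$ contain one label from each pair $\pm x$. For a multiset $Z$, let $\mathrm{Sh}(Z)$ be the family of sets $B\subseteq\mathcal L$ such that $Z$ together with every signing of $B$ is free. Thus $Z$ is free exactly when $\mathrm{Sh}(Z)$ is nonempty.

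A set $B\in\mathrm{Sh}(\emptyset)$ has distinct subset sums, so $2^{|B|}\le(2|B|H+1)(2|B|\Lambda+1)$. Hence $|B|=O(\lambda)$, and $|\mathrm{Sh}(\emptyset)|\le e^{O(\lambda^2)}$.

For $x\in\mathcal L$, let $Z^+$ and $Z^-$ result from adding $x$ and $-x$ to $Z$. Every member of $\mathrm{Sh}(Z^+)$ or $\mathrm{Sh}(Z^-)$ omits $x$ and lies in $\mathrm{Sh}(Z)$. If $B$ lies in both, then $B\cup\{x\}$ also lies in $\mathrm{Sh}(Z)$. Therefore
$$|\mathrm{Sh}(Z^+)|+|\mathrm{Sh}(Z^-)|\le|\mathrm{Sh}(Z)|,$$
and we can halve the count at every move. □

### 4.3 Doubling the Price

Suppose that the best controller pays heavily for consulting the clock. Then it reaches the same states at different times. Crossing from one such time to another changes the length and the cost of a walk, and this pair of changes is a label. The game assembles labels into adjustments that can be both made and undone. With enough adjustments the controller can follow a blurred clock and pay less, which contradicts optimality.

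**Lemma 4.4.** *For $\kappa\le1/2$, we have $G(2\kappa)\le G(\kappa)+O(\lambda^7)$.*

*Proof.* Let $\pi$ attain $G=G(\kappa)$. Put $f_t=T_\pi^{h-t}1_\Gamma$ and $d(v,t)=-\ln f_t(v)$. Where $f_t(v)>0$, define a guide $y$ by
$$y_t(a|v)=\pi(a|v)\Big(\frac{g_a}{f_t(v)}\Big)^{1/\kappa},\qquad y_t(v'|v,a)=\frac{P(v,a,v')f_{t+1}(v')}{g_a},$$
where $g_a=\sum_{v'}P(v,a,v')f_{t+1}(v')$. Under $y$, a step from $v$ to $v'$ at time $t$ costs exactly $d(v,t)-d(v',t+1)$, and every walk is in $\Gamma$ at time $h$.

The *deviation* of a step is $\kappa\ln(y_t(a|v)/\pi(a|v))$. It is the amount by which the cost of the step grows when $\kappa$ doubles. The deviation of a walk is the sum over its steps. Let $\Theta=c\lambda^4$, with the constant $c$ chosen at the end.

*The stages.* At stage $j$ we have a time $s<h$, a measure $\alpha$ on states with total mass $|\alpha|$, and labels $x_1,\dots,x_j$. They satisfy three conditions.

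(a) For every $v$, the guide $y$, run from $s_0$ for $s$ steps, ends at $v$ with deviation at most $j\Theta$ with probability at least $\alpha(v)$.

(b) For every subfamily of the labels, with sum $(\delta,w)$, there is a guide of length $s+\delta$ with the following property. For every $v$, when run from $s_0$, it ends at $v$ with cost at most $G-d(v,s)+w+j$ with probability at least $\alpha(v)$.

(c) $|\alpha|\ge(4H^3(2\Lambda+1))^{-j}$.

At stage 0, take $s=0$ and the unit mass at $s_0$.

We also keep a finite set $D$ of integers, initially $\{0\}$. An integer $\delta$ is *absorbed* if $|(D+\delta)\setminus D|\le|D|/4$. This property is invariant under changing the sign of $\delta$. Each new label will have an unabsorbed first coordinate, and we will be free to choose its sign. We choose by Lemma 4.3.

When a game ends, select one label $(\delta,w)$ from the zero-sum subfamily. The other members sum to $(-\delta,-w)$. Replace $D$ by $D\cup(D+\delta)$ and start a new game. After $i$ games we have $(5/4)^i\le|D|\le2iH+1$. So there are $O(\lambda)$ games, $\ln|D|=O(\lambda)$, and $j=O(\lambda^3)$, with constants independent of $c$.

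Write each $N\in D$ as a sum of first coordinates of distinct selected labels, and let $W(N)$ be the sum of their second coordinates. For any $N,N'\in D$, take the selected labels that represent $N$, and the complementary subfamilies of those that represent $N'$. This shows that
$$\text{some subfamily of the labels has sum }(N-N',\,W(N)-W(N')).\tag{3}$$

Now start walks at time $s$ with measure $\alpha$ and follow $y$. Stop a walk as soon as its deviation since time $s$ reaches $\Theta$. There are three cases.

*Case 1: walks of mass at least $|\alpha|/2$ reach time $h$ without being stopped.* By (a), a complete walk of $y$ from $s_0$ has deviation at most $(j+1)\Theta$ with probability at least $|\alpha|/2$. Condition on this event and apply Lemma 4.1 at price $2\kappa$. This gives
$$G(2\kappa)\le G+(j+1)\Theta+\ln(2/|\alpha|)=G+O(\lambda^7),$$
as required.

Otherwise, there is a time $s'\in(s,h]$ such that the measure $\beta$ of the walks stopped exactly at $s'$ has $|\beta|\ge|\alpha|/(2H)$. Let $\beta_t(v)$ be the mass of those that are at $v$ at time $t$. The *overlap* of times $t,t'\in[s,s')$ is $\sum_v\min(\beta_t(v),\beta_{t'}(v))$.

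*Case 2: some $t,t'$ with $t-t'$ unabsorbed have overlap at least $|\beta|/(2H^2)$.* Finite values of $d$ lie in $[0,\Lambda]$. So for some integer $w$ with $|w|\le\Lambda$, the states with
$$|d(v,t')-d(v,t)-w|\le1$$
carry at least a $1/(2\Lambda+1)$ fraction of the overlap. Let $\alpha'(v)=\min(\beta_t(v),\beta_{t'}(v))$ on these states, and $\alpha'(v)=0$ elsewhere.

We may pass to stage $j+1$ with time $t'$, measure $\alpha'$, and new label $(t-t',w)$. Condition (c) is immediate. Condition (a) holds because the walks of $\beta$ have not been stopped by time $t'$.

For (b), consider a subfamily that omits the new label, and extend its guide by $y_s,\dots,y_{t'-1}$. If the new label is included, extend the guide for the remaining labels by $y_s,\dots,y_{t-1}$ instead. Either extension retains probability at least $\alpha'(v)$ for ending at $v$. Compared with the first, the second changes the length by $t-t'$ and the cost bound by $d(v,t')-d(v,t)\le w+1$. Thus (b) holds.

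By symmetry, we may instead pass to time $t$, measure $\alpha'$, and label $(t'-t,-w)$. We choose the sign that the game prescribes.

*Case 3: every pair with unabsorbed difference has overlap less than $|\beta|/(2H^2)$.* We show that this is impossible.

For each $v$, choose $t_v\in[s,s')$ maximizing $\beta_t(v)$. Delete from $\beta$ every walk that is at some state $v$ at a time $t\in[s,s')$ with $t-t_v$ unabsorbed. The mass deleted is at most the sum of the overlaps of the unabsorbed pairs, and hence at most $|\beta|/2$. Normalize the remainder to a distribution $R$, and let $\mu$ be its law at time $s$. Then
$$R(\omega)\le4H\,\frac{\alpha(v_s)}{|\alpha|}\,y(\omega),\qquad\mu\le\frac{4H\alpha}{|\alpha|}.\tag{4}$$

Let $m=s'-s$. Independently draw a walk from $R$, a uniform time $t\in[s,s')$, and a uniform $N\in D$. Let $(v,a,v')$ be the step at time $t$, and call $\tau=t+N$ the blurred time. Write $\rho$ for the law of $(a,v')$ given $(v,t)$, and $\tilde\rho$ for its law given $(v,\tau)$. Put
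$$J=m\,E\ln\frac{\rho(a|v,t)}{\pi(a|v)},\qquad K=m\,E\ln\frac{\rho(v'|v,t,a)}{P(v,a,v')}.$$
Every walk of $R$ has deviation at least $\Theta$, so $\kappa J\ge\Theta$ by nonnegativity of relative entropy. Lemma 4.1 and (4) give
$$\kappa J+K\le E_R[d(v_s,s)-d(v_{s'},s')]+\ln4H.$$

For a fixed $v$, every possible $t$ has $t-t_v$ absorbed. So the laws of $t+N$ for any two such times are within total variation distance $1/2$. By (1),
$$m\,I(a;\tau|v)\le\tfrac12\,m\,I(a;t|v)\le J/2.$$
Define the admissible policy $\hat\pi(a|v)=(1-1/H)\Pr(a|v)+H^{-2}$, taking it to be uniform at states that do not occur. We have $-m\ln(1-1/H)\le1$. By convexity, blurring the time does not increase $K$. Therefore
$$\begin{aligned}m\,E\Big[\kappa\ln\frac{\tilde\rho(a|v,\tau)}{\hat\pi(a|v)}+\ln\frac{\tilde\rho(v'|v,\tau,a)}{P(v,a,v')}\Big]&\le\frac{\kappa J}2+1+K\\&\le E_R[d(v_s,s)-d(v_{s'},s')]+O(\lambda)-\frac\Theta2.\end{aligned}\tag{5}$$

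It remains to turn this saving into a walk of the correct length. The pairs $(v_t,t+N)$, for $s\le t\le s'$, form a random path in an acyclic graph whose nodes are state–integer pairs. Replace it by the Markov path with the same initial law that, at each node, stops or takes each step with the same conditional probability as the original.

By induction on the integer coordinate, the new path uses each step, and stops at each node, with the same probability as the original. It starts at $(u,s+N)$, where $u\sim\mu$ is independent of $N$. It ends at $(u',s'+N')$, where $u'$ has the law of $v_{s'}$ and $N'$ is uniform on $D$. Whenever it continues, it steps according to $\tilde\rho$. Its expected cost relative to $\hat\pi$ is thus the left side of (5).

Condition on $(N,N')$, and put $C=1/\Pr(N'|N)$. The path is now a walk of length $\ell=m+N'-N$. Its law is at most $C$ times the law obtained by starting from $\mu$ and following the guide $\tilde\rho$ from blurred time $s+N$. With $F=T_{\hat\pi}^\ell f_{s'}$, Lemma 4.1 gives
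$$E[-\ln F(u)\mid N,N']\le E[\mathrm{cost}_{\tilde\rho}+d(u',s')\mid N,N']+\ln C.\tag{6}$$

By (4), the conditional law of $u$ is at most $(4HC/|\alpha|)\,\alpha$. Take the guide that (b) provides for the subfamily in (3). Draw $u$ from its conditional law, and then draw a walk of this guide conditioned on ending at $u$ within the cost bound of (b). The resulting law is at most $4HC/|\alpha|$ times that of the guide. Lemma 4.1 gives
$$-\ln T_\pi^{s+N-N'}F(s_0)\le G+W(N)-W(N')+j+\ln\frac{4HC}{|\alpha|}+E[-d(u,s)-\ln F(u)\mid N,N'].\tag{7}$$

The three lengths $s+N-N'$, $\ell$, and $h-s'$ sum to $h$. By (2), the left side of (7) is therefore at least $G-O(\lambda)$.

Substitute (6) into (7) and average over $(N,N')$. The terms in $W$ cancel because $N$ and $N'$ have the same law. By (5), the terms in $d$ cancel as well. Also $E\ln C\le\ln|D|=O(\lambda)$. We obtain
$$\Theta/2\le j+\ln(1/|\alpha|)+O(\lambda)=O(\lambda^4),$$
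with a constant independent of $c$. This is false for large $c$.

Case 3 never occurs, and Case 2 occurs only $O(\lambda^3)$ times. So Case 1 is eventually reached. □

**Theorem 4.5.** *Some randomized stationary policy reaches $\Gamma$ by time $h$ with probability at least $p^*e^{-O(\lambda^8)}$.*

*Proof.* Let $\kappa_0=2^{-\lceil\log_2H\rceil}$. For the uniform policy, each application of $T_\pi$ gives at least $H^{-\kappa_0}$ times the maximum over actions. Hence $G(\kappa_0)\le-\ln p^*+\ln H$. Apply Lemma 4.4 a total of $\lceil\log_2H\rceil$ times. At $\kappa=1$, the value $T_\pi^h1_\Gamma(s_0)$ is the success probability of $\pi$. □

## 5. DETERMINISTIC STATIONARY POLICIES

If a state can be revisited, a randomized stationary policy need not be a mixture of deterministic ones. We therefore need a rounding step whose loss is also independent of the number of states. Write $p_\pi$ for the probability that $\pi$ reaches $\Gamma$ by time $h$.

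**Lemma 5.1.** *For every randomized stationary $\pi$ there is a deterministic stationary $\sigma$ with $p_\pi\le O(H^6)\,p_\sigma$.*

*Proof.* Assume $s_0\notin\Gamma$, and let $V=\mathcal S\setminus\Gamma$. Write $P_\pi$ for the transition matrix of $\pi$. For $U\subseteq V$ and $0\le z<1$, put
$$\Delta_\pi^U(z)=\det(I-zP_\pi|_U)>0.$$
Let $\pi(\sigma|_U)=\prod_{x\in U}\pi(\sigma(x)|x)$. A determinant is linear in each row, so
$$\sum_{\sigma|_U}\pi(\sigma|_U)\,\Delta_\sigma^U=\Delta_\pi^U.\tag{8}$$

*Loop erasure.* Stop a successful walk when it enters $\Gamma$. Record the action $a_0$ and successor $v_1$ at its last visit to $v_0=s_0$. Then record those at its last visit to $v_1$, and so on. The result is a simple path $\gamma=(v_0,a_0,\dots,v_j)$ with $j\le h$. Fix $\gamma$, and put $U=V\setminus\{v_0,\dots,v_{j-1}\}$ and $u=h-j$.

The erased part at $v_i$ is a closed walk in $V$ that avoids $v_0,\dots,v_{i-1}$. By Cramer's rule, the generating function of such walks is a ratio of two determinants. The product over $i$ telescopes to
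$$C_\pi(z)=\Delta_\pi^U(z)/\Delta_\pi^V(z).$$
Let $R_\pi$ be the sum of its coefficients in degrees $0,\dots,u$. The probability of success with erasure $\gamma$ is $\pi(\gamma)P(\gamma)R_\pi$, where the first two factors are the products of the action and transition probabilities along $\gamma$.

For a deterministic $\sigma$ that agrees with $\gamma$, write $C_\sigma=\sum_tc_tz^t$ and define
$$\Phi_\sigma=\frac{\sum_{t\le u}c_tz^t}{C_\sigma},\qquad Q_\sigma=\frac{z^uR_\sigma}{C_\sigma}.$$
Restrict $z$ to $[0,z_1]$, where $z_1=1-1/H$. For any numbers $0\le e_k\le k^2H$,
$$\frac1{C_\sigma}\sum_{t\le u}\sum_{k>u-t}c_te_kz^{t+k}\le zQ_\sigma\sum_{i\ge0}(H+i)^2Hz^i\le O(H^4)\,zQ_\sigma.\tag{9}$$

*Changing $z$.* Expanding the logarithms of the determinants gives $\ln C_\sigma=\sum_k\beta_kz^k/k$. Here $\beta_k$ is the total probability of the closed walks of length $k$ in $V$, with marked starting point, that meet $\gamma$. Summing over the position and state of a meeting gives $\beta_k\le kH$. The identity $zC_\sigma'=C_\sigma\sum_k\beta_kz^k$ shows that $-z\Phi_\sigma'$ is the left side of (9) with $e_k=\beta_k$. Thus
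$$-\Phi'_\sigma\le O(H^4)\,Q_\sigma.\tag{10}$$

*Removing a state.* For $x\in U$, let $C_\sigma^x=\Delta_\sigma^{U\setminus x}/\Delta_\sigma^{V\setminus x}$, and define $\Phi_\sigma^x$ from it as above. Neither depends on $\sigma(x)$. We have $C_\sigma=C_\sigma^xY^x$ with $\ln Y^x=\sum_k\beta_k^xz^k/k$, where $\beta_k^x$ counts the closed walks that meet both $\gamma$ and $x$.

The series $Y^x=\sum_ky_k^xz^k$ has nonnegative coefficients and $y_0^x=1$. It is dominated coefficientwise by $\Delta_\sigma^{V\setminus x}/\Delta_\sigma^V$, whose coefficients are return probabilities. So $y_k^x\le1$, and
$$ky_k^x=\sum_{i=1}^k\beta_i^xy^x_{k-i}\le\sum_{i=1}^k\beta_i^x.$$
A closed walk of length $i$ meets at most $i$ states, so $\sum_x\beta_i^x\le i^2H$. It follows that $\sum_xy_k^x\le k^2H$ for $k\ge1$.

The difference $\Phi_\sigma^x-\Phi_\sigma$ equals the left side of (9), with $e_k=y_k^x$ and with the $c_t$ replaced by the coefficients of $C_\sigma^x$. These are no larger than the $c_t$. Hence
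$$\sum_{x\in U}|\Phi_\sigma^x-\Phi_\sigma|\le O(H^4)\,Q_\sigma.\tag{11}$$

*Averaging.* By (8), the weights $\nu_z(\sigma)=\pi(\sigma|_U)\Delta_\sigma^U/\Delta_\pi^U$ form a distribution on the policies on $V$ that agree with $\gamma$. Let $\Phi(z)=E_{\nu_z}\Phi_\sigma$ and $Q(z)=E_{\nu_z}Q_\sigma$.

With all matrices restricted to $U$, put $A_\sigma=(I-zP_\sigma)^{-1}$ and $A_\pi=(I-zP_\pi)^{-1}$. The resolvent identity gives
$$\frac d{dz}\ln\frac{\Delta_\sigma^U}{\Delta_\pi^U}=-\sum_{x\in U}\xi_x,\qquad\xi_x=\big[(P_\sigma-P_\pi)A_\pi A_\sigma\big](x,x),\qquad|\xi_x|\le H^2.$$
Column $x$ of the adjugate $\Delta_\sigma^UA_\sigma$ does not depend on $\sigma(x)$. Row $x$ of $P_\sigma-P_\pi$ has mean zero when $\sigma(x)\sim\pi(\cdot|x)$. Hence $E_{\nu_z}[\xi_x\Phi_\sigma^x]=0$. By (10) and (11),
$$-\Phi'=E_{\nu_z}\Big[-\Phi_\sigma'+\sum_x\xi_x(\Phi_\sigma-\Phi_\sigma^x)\Big]\le O(H^6)\,Q.$$
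Moreover $\Phi(0)=1$, and $\Phi(z_1)\le z_1^{-u}Q(z_1)\le3Q(z_1)$. Let $\zeta$ be Lebesgue measure on $[0,z_1]$ plus a unit mass at $z_1$. We conclude that, for every $\gamma$,
$$1\le O(H^6)\int Q\,d\zeta.\tag{12}$$

Finally, $z^uR_\pi\le C_\pi(z)$. Substituting the definitions yields
$$\pi(\gamma)P(\gamma)R_\pi\,Q(z)\le\sum_{\sigma\text{ agreeing with }\gamma}\pi(\sigma|_V)\frac{\Delta_\sigma^V}{\Delta_\pi^V}\,P(\gamma)R_\sigma.$$
Summed over $\gamma$, the right side is an average of the numbers $p_\sigma$, by (8). Integrate against $\zeta$, whose mass is at most 2, and use (12). □

**Theorem 5.2.** *Every fully-observable MDP with nonnegative rewards, horizon $H\ge2$, and precision $b$ satisfies*
$$\mathrm{val}_s(M)\ \ge\ 2^{-O(\log^8(bH))}\,\mathrm{val}(M).$$

*Proof.* For $\theta>0$, let $\Gamma_\theta$ be the set of states that have an action of reward at least $\theta$. Let $p(\theta)$ be the optimal probability of reaching it by time $h$. Then
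$$\mathrm{val}(M)\le H\int_0^\infty p(\theta)\,d\theta.$$
Put $L=\max_\theta\theta p(\theta)$, which we may assume is positive. We have $p(\theta)\le\min(1,L/\theta)$. Each nonzero $p(\theta)$ is at least $2^{-bH}$, so $p$ vanishes beyond $L2^{bH}$. Therefore $\mathrm{val}(M)\le H(1+bH)L$.

Take $\theta$ attaining $L$. By Theorem 4.5 and Lemma 5.1, some stationary policy reaches $\Gamma_\theta$ in time with probability at least $p(\theta)e^{-O(\lambda^8)}$. Change it on $\Gamma_\theta$ so that it takes an action of largest reward. This does not affect the time of first entry, and the performance is then at least $Le^{-O(\lambda^8)}$. □

## 6. LOWER BOUNDS AND CIRCUIT REPRESENTATIONS

### 6.1 The Role of Precision

In the game of signs, an adversary can survive for about $\log\Lambda$ moves by conducting a binary search on the second coordinate. This strategy can be built into an MDP.

**Theorem 6.1.** *For all $d,L\ge1$ there is an MDP with rewards 0 and 1 and horizon $H=2dL+(L+1)^d$ such that*
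$$\mathrm{val}(M)\ge2^{dL-1}\,\mathrm{val}_s(M)>0.$$
*Its precision and its number of states are at most $2^{O(L)}H^{O(1)}$.*

*Proof.* Put $\eta=2^{-dL}$ and $K=dL2^L+1$. The process passes through blocks $i=0,\dots,d-1$, each consisting of $L$ rounds. Within a block, the state records a node of a complete binary search tree with keys $1,\dots,2^L-1$, starting at the root. A round in block $i$ at key $w$ has two parts. Let $g=(L+1)^i$.

1. Chance moves to the decision state of the round. It does so *fast*, in 1 step, with probability $\eta^{2^L+Kg}$, or *slowly*, in $1+g$ steps, with probability $\eta^{2^L-w}$.
2. The controller chooses. The *slow* action takes $1+g$ steps, always succeeds, and leads to the child with larger keys. The *fast* action takes 1 step, succeeds with probability $\eta^{Kg+w}$, and leads to the child with smaller keys.

After the last round of a block, both actions lead to the start of the next. Delays are chains of states, and all remaining probability goes to a sink. After the last block the process collects reward 1 and enters the sink.

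Call a round *matched* if one part is fast and the other slow. A matched round takes $2+g$ steps and has probability $\eta^{2^L+Kg}$, whichever part is fast. A run in which all rounds are matched takes exactly $H-1$ steps. All such runs have the same probability $p$. A time-dependent policy can match every round, because the clock reveals the move of chance. Thus $\mathrm{val}(M)\ge2^{dL}p$.

A stationary policy fixes the whole sequence of keys and actions, so exactly one of its runs is fully matched. Compared with that run, a doubly fast round saves $g$ steps and multiplies the probability by $\eta^{Kg+w}$. A doubly slow round adds $g$ steps and divides the probability by $\eta^{Kg+w}$.

Consider a successful run with an unmatched round. If it saves time overall, its probability is at most $\eta^{K-dL2^L}p=\eta p$.

Otherwise its total change in time is zero. Since the delays are powers of $L+1$, each block then has equally many doubly fast and doubly slow rounds. In a search tree, each key at which the policy chooses fast exceeds each key at which it chooses slow. So the probability is again at most $\eta p$.

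Hence $p\le\mathrm{val}_s(M)\le p+2^{dL}\eta p=2p$. The size bounds follow from the construction. □

**Corollary 6.2.** *Consider MDPs with nonnegative rewards and short horizon. For compressed MDPs, the ratio $\mathrm{val}/\mathrm{val}_s$ is at most $2^{O(\log^8|M|)}$ and can be $|M|^{\Omega(\log|M|/\log\log|M|)}$. For succinct MDPs it can be $2^{|M|^{\Omega(1)}}$.*

*Proof.* The upper bound is Theorem 5.2 with $b\le|M|=H$.

For the compressed lower bound, take $d=\lceil L/\log_2(L+1)\rceil$ in Theorem 6.1. The encoding has size $2^{O(L)}$, and the ratio is $2^{\Omega(L^2/\log L)}$.

For the succinct lower bound, take $d=1$. Then $H=3L+1$ and the ratio is at least $2^{L-1}$. Each nonzero probability is a power of 2, or 1 minus at most two such powers, with exponents of $O(L)$ bits. Circuits of size polynomial in $L$ compute its individual bits.

In both cases, padding and an initial chain of forced moves, implemented by a counter, make the horizon equal to the encoding length. □

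### 6.2 Approximate Policy Existence

Let $\varphi(N)=2^{c\log^8N}$, where $c$ is the constant in the upper bound of Corollary 6.2. The *gap stationary policy existence problem* takes an MDP $M$ and a rational $\theta>0$. It asks to distinguish $\mathrm{val}_s(M)\ge\theta$ from $\mathrm{val}_s(M)<\theta/\varphi(|M|)$, under the promise that one of these holds.

**Theorem 6.3.** *The gap stationary policy existence problem for compressed MDPs with nonnegative rewards and short horizon is* PSPACE*-complete.*

*Proof.* A depth-first evaluation of the backward induction computes $\mathrm{val}(M)$ exactly in polynomial space, as in Mundhenk et al. [2000, Lemma 4.22]. Accept if $\mathrm{val}(M)\ge\theta$. Every yes-instance is accepted. By Corollary 6.2, an accepted instance has $\mathrm{val}_s(M)\ge\theta/\varphi(|M|)$, so every no-instance is rejected.

Hardness follows by a known method (compare Condon et al. [1997]). Every language in PSPACE has a public-coin interactive proof with perfect completeness [Shamir 1992]. Sequential repetition reduces the soundness error on input $x$ to $2^{-|x|}$.

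Let the states be partial transcripts, the actions be the prover's bits, and the random transitions be the verifier's coins. Give reward 1 once, upon acceptance. This is a compressed MDP of polynomial size, and padding makes its horizon long enough. Every prover is a stationary policy. Thus $\mathrm{val}_s$ is 1 for members of the language and at most $2^{-|x|}$ for nonmembers. The latter is below $1/\varphi(|M|)$ for all large $|x|$. □

## 7. DISCUSSION AND OPEN QUESTIONS

With nonnegative rewards and full observability, the horizon and the precision together bound the value of a clock, however large the state space is. Nonnegativity is needed. Charging a suitable entry fee in Theorem 6.1 makes the optimal value positive and every stationary performance negative.

The exponents do not match. The logarithm of the worst ratio lies between $\Omega(\lambda^2/\log\lambda)$ and $O(\lambda^8)$, and we do not determine its order. Theorem 5.2 is also an existence result. It allows the stationary value of a compressed MDP to be estimated in polynomial space, but it does not supply a small description of a policy that attains the estimate. Can such a policy be evaluated, one state at a time, in polynomial space?
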